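# When Is Randomized Response the Best Square Design Matrix? A Sharp Threshold and Projective Planes in the Low-Privacy Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—The diagnosis system of Liu, Zhou, Qiu and Wu replaces each of $n$ medical records by one of the same $n$ records, using $\varepsilon$-locally private randomized response. We ask how far another $n\times n$ design matrix can reduce the total variance of the unbiased frequency estimate. We let $n\to\infty$ with $\kappa=n/(e^\varepsilon-1)$ fixed. Randomized response is asymptotically optimal among square matrices if and only if $\kappa\le(12\sqrt5+4)/11=2.8029\ldots$, whereas the known threshold for unrestricted outputs is $\sqrt2$. Above the threshold it is beaten by copies of the projective plane of order 3. We also give an explicit lower bound for every $\kappa$. For $\kappa=k^2/(k+2)$ with an integer $k\ge5$, and for all sufficiently large $\kappa$, we prove a bound that is asymptotically attained if and only if a projective plane of the minimizing order exists.**

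***Index Terms*—Design matrix, frequency estimation, local differential privacy, lower bounds, projective planes, randomized response.**

## I. Introduction

### A. Motivation

In the system of Liu *et al.* [1], a perturbed record is passed to a doctor as a record. Its design matrix is therefore square. Theorem 1 of [1] selects randomized response (RR) [2] using a reconstruction criterion, and Theorem 2 evaluates the variance of the resulting frequency estimate. We take this variance, summed over records, as the criterion. Two questions arise.

1) *Optimality of RR:* With unrestricted outputs, subset selection beats RR once $\kappa>\sqrt2$, but it needs far more than $n$ outputs. When can a square matrix beat RR?
2) *The limit of improvement:* The known optimal lower bound ignores the number of outputs. What is the best square matrix?

Write the variance per patient as $V-1$. For RR, $V\to(1+\kappa)^2$. Define

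$$W_k=\frac{(\kappa+k)^2(k+1)}{k^2},\qquad W=\min\{(1+\kappa)^2,W_2,W_3,\dots\},\qquad \kappa_c=\frac{12\sqrt5+4}{11}.$$

Our contributions, all for fixed $\kappa$ and $n\to\infty$, are as follows.

1) RR is asymptotically optimal among square matrices exactly when $\kappa\le\kappa_c$ (Theorem 2).
2) For every $\kappa$, square matrices have $V\ge W-1/10-o(1)$. The term $1/10$ can be dropped if $\kappa=k^2/(k+2)$ for an integer $k\ge5$, or if $\kappa$ exceeds an absolute constant (Theorem 3).
3) In those two cases, $W$ is attained if and only if some minimizing $k$ admits a projective plane of order $k-1$ (Theorems 1 and 4).

Section II reviews earlier work and Section III states the problem. Section IV contains the proofs. Section V evaluates the bounds, and Sections VI and VII close the article.

## II. Related Work

Kairouz *et al.* [3] show that RR is order-optimal at low privacy. The variance formula in [1] is that of Wang *et al.* [4]. Subset selection [5], [6] is exactly optimal when outputs are unrestricted [7]; see also [8]. In our regime its value tends to

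$$\min_{k\in\{1,2,\dots\}}(\kappa+k)^2/k. \tag{1}$$

As far as we know, (1) is also the best previous asymptotic lower bound for square matrices. It certifies RR only for $\kappa\le\sqrt2$.

Pastore and Gastpar [9] study square mechanisms and propose RR as a candidate optimum. Park *et al.* [10] attain the unrestricted optimum with block designs, and Gentle [11] shows that exact attainment requires them. Those results do not quantify the loss when no suitable square design exists.

Our upper bound is not a new construction. Block-diagonal mechanisms appear in Hadamard response [12], and blocks of projective spaces appear in the hybrid mechanism of Feldman *et al.* [13]. Our contribution is the converse. Its closest relative is the theorem of van Dam, Haemers and Koolen [14] that incidence graphs of projective planes maximize energy per vertex among regular graphs of their degree. Here the entries are arbitrary real numbers and no regularity is assumed.

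## III. System Model

### A. Perturbation Model

A design matrix is a nonnegative $n\times n$ matrix $P$ whose columns sum to 1. Record $r$ is reported as $q$ with probability $P_{qr}$. It is $\varepsilon$-locally differentially private (LDP) if $P_{qr}\le e^\varepsilon P_{qr'}$ for all $q,r,r'$. We fix $\kappa>0$ and set $\varepsilon=\ln(1+n/\kappa)$.

### B. Design Problem

Unbiased estimation requires $P$ to be invertible. A report $q$ then contributes $P^{-1}e_q$ to the estimated counts. A patient with record $r$ contributes total variance $\sum_qP_{qr}\|P^{-1}e_q\|^2-1$, where $\|\cdot\|$ is the Euclidean norm. The average over $r$ is $V(P)-1$, where

$$V(P)=\sum_q\pi_q\|P^{-1}e_q\|^2,\qquad \pi_q=\frac1n\sum_rP_{qr}.$$

Lower bounds on $V$ thus apply to the worst dataset as well. Let $V_n$ be the infimum of $V(P)$ over invertible $\varepsilon$-LDP design matrices. We write $\operatorname{avg}$ for the average over the $n$ rows. Every $o(1)$ is uniform over matrices for fixed $\kappa$.

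## IV. Mechanism and Lower Bounds

### A. Mechanism Description

Take a projective plane of order $k-1$, with $v=k^2-k+1$ points. Split the records into groups of size $v$, leaving fewer than $v$ over. Let $A$ be block diagonal, with $1/k$ times the line–point incidence matrix on each group and the identity on the leftovers. With $m_q=\max_rA_{qr}$, put

$$s=(1+\kappa\operatorname{avg}m)^{-1},\qquad b_q=s\kappa m_q/n,\qquad P=b\mathbf 1^\top+sA.$$

Taking $A=I$ instead gives RR.

*Theorem 1:* This matrix is $\varepsilon$-LDP, and $V(P)\to W_k$. Every record has variance at most $W_k-1+o(1)$. For RR, $V(P)\to(1+\kappa)^2$.

*Proof:* Columns sum to 1, and the ratio within a row is at most $1+n/\kappa=e^\varepsilon$. Since $Ab=b$, we have $P^{-1}e_q=(A^{-1}e_q-b)/s$, with $\|b\|=o(1)$. For a line $q$, the vector $A^{-1}e_q$ equals 1 on the line and $-1/(k-1)$ on the other $(k-1)^2$ points of its group. Its squared norm is $k+1$. For a leftover it is 1. Finally $1/s\to1+\kappa/k$ and the leftovers have total $\pi$-mass $o(1)$. The case $A=I$ is the same with $1/s=1+\kappa$. ■

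### B. Reduction to Single Rows

Now let $P$ be any invertible $\varepsilon$-LDP design matrix, with $n\ge2$. Put

$$b_q=\min_rP_{qr},\qquad s=1-\sum_qb_q>0,\qquad P=b\mathbf1^\top+sA.$$

Then $A$ is nonnegative and its columns sum to 1. Let $l_q$ and $m_q$ be the sum and maximum of its row $A_q$. Thus $\operatorname{avg}l=1$. Define

$$U=\operatorname{avg}m\le1,\qquad d_q=l_q+\kappa m_q,\qquad y_q=s(P^{-1}e_q-\mathbf1/n).$$

We have $y_q\perp\mathbf1$ and $Ay_q=e_q-\pi$. In particular, no row of $A$ vanishes.

*Lemma 1:* We have $V(P)\ge(1+\kappa U)\operatorname{avg}(d_q\|y_q\|^2)$, and

$$\|y_q\|^2\ge\sum_{r:\,y_{qr}>0}y_{qr}^2\Big(1+\sum_{q'\ne q}\frac{A_{q'r}^2}{l_{q'}-A_{q'r}}\Big). \tag{2}$$

*Proof:* Privacy gives $nb_q\ge\kappa sm_q$, so $\pi_q\ge sd_q/n$. Summing gives $1/s\ge1+\kappa U$. The first claim follows from $\|P^{-1}e_q\|\ge\|y_q\|/s$.

Write $y_q=y^+-y^-$. Since columns sum to 1,
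$$\|y^-\|^2\ge\sum_{q'\ne q}\sum_rA_{q'r}(y^-_r)^2.$$
Fix $q'\ne q$, and let $\nu$ be the mass of $A_{q'}$ on the negative coordinates of $y_q$. We have $\langle A_{q'},y^-\rangle\ge\langle A_{q'},y^+\rangle$. If the right side is positive, then $\nu>0$, and Cauchy–Schwarz gives
$$\sum_rA_{q'r}(y_r^-)^2\ge\frac{\langle A_{q'},y^+\rangle^2}{\nu}\ge\sum_{r:\,y_{qr}>0}\frac{A_{q'r}^2y_{qr}^2}{l_{q'}-A_{q'r}}.$$
Here we used $\nu\le l_{q'}-A_{q'r}$ when $y_{qr}>0$. Sum over $q'$. ■

Call a row *heavy* if $\pi_q>n^{-1/2}$. There are at most $\sqrt n$ heavy rows. For each row, dropping the index $q$, put

$$\theta_r=A_{qr}/l,\qquad t=m/l,\qquad j=1/t,\qquad w=1+\kappa t.$$

Set $D=0$ in a heavy row. In every other row, define

$$D_r=\frac{A_{qr}y^+_{qr}}{\langle A_q,y_q^+\rangle},\qquad Q=\sum_r\frac{D_r^2}{\theta_r^2},\qquad p=tQ.$$

Sums run over the support of the row. Both $\theta$ and $D$ are probability vectors. Cauchy–Schwarz and Hölder give

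$$\frac1Q\le\sum_r\theta_r^2\le t,\qquad \frac1Q\le\sum_rD_r\theta_r. \tag{3}$$

For the second bound, write $D_r=(D_r^2/\theta_r^2)^{1/3}(D_r\theta_r)^{1/3}\theta_r^{1/3}$. In particular $p\ge1$.

Let $X_{qr}=wD_r^2/(l\theta_r^2)$ and $Y_{qr}=l\theta_r^2/(1-\theta_r)$, both zero off the support. With $0\cdot\infty=0$, define

$$E_0=\frac1n\sum_{q,r}X_{qr},\qquad E_1=\frac1n\sum_r\sum_{q\ne q'}X_{qr}Y_{q'r},\qquad T=(1+\kappa U)(E_0+E_1).$$

Since $\langle A_q,y_q^+\rangle\ge1-\pi_q$, Lemma 1 yields

$$V(P)\ge(1-n^{-1/2})^2\,T. \tag{4}$$

Our bounds on $T$ use only the stated properties of $A$ and $D$. We may therefore vary $\kappa$ with $A,D$ fixed. As $\sum_rX_{qr}=p(1/m+\kappa/l)$ in nonheavy rows, Cauchy–Schwarz gives

$$T\ge(1-n^{-1/2})^2(1+\kappa U)^2/U\ge16\kappa/3-o(1)\quad\text{if }U\le1/(3\kappa). \tag{5}$$

Fix $Z>0$. A vector $z$ is *admissible* for a row if $0\le z_r\le D_r\sqrt{w/(1-\theta_r)}$. The upper limit is $\infty$ if $\theta_r=D_r=1$, and 0 if $D_r=0$. Put

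$$I(z)=\sum_rz_r(2Z-z_r)-Z^2.$$

For $\alpha,\beta>0$, the *value* of a pair $(\theta,D)$ of probability vectors is

$$2\sqrt{w(\alpha t+\beta)Q}+\max_{z\text{ admissible}}I(z).$$

We call $(\alpha,\beta,\gamma,Z)$ a *certificate* if every pair has value at least $\gamma$.

*Lemma 2:* For any admissible vectors $z_q$, we have $E_1\ge\operatorname{avg}I(z_q)$. A certificate gives $T\ge\Phi(U)-O((\gamma+Z^2)/\sqrt n)$, where

$$\Phi(U)=(1+\kappa U)\max_{0\le\lambda\le1}\{\lambda\gamma-\lambda^2(\alpha U+\beta)\}.$$

On any interval of positive $U$, the minimum of $\Phi$ is at an endpoint. If $\kappa\beta\ge\alpha$, then $\Phi$ is nondecreasing.

*Proof:* By AM–GM, $X_{qr}Y_{q'r}+X_{q'r}Y_{qr}\ge2z_{qr}z_{q'r}$. Moreover,
$$\sum_{q\ne q'}z_{qr}z_{q'r}\ge2Z\sum_qz_{qr}-Z^2-\sum_qz_{qr}^2.$$
Sum over the $n$ columns to get the first claim.

For the second, use $E_1\ge\lambda E_1$ and, in nonheavy rows,
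$$wQ/l+\lambda^2l(\alpha t+\beta)\ge2\lambda\sqrt{w(\alpha t+\beta)Q}.$$
Then average, using $\operatorname{avg}l(\alpha t+\beta)=\alpha U+\beta$. Each heavy row loses at most $\gamma+Z^2$.

Finally, $\Phi$ is continuously differentiable. It is a concave quadratic while $\alpha U+\beta\le\gamma/2$. Afterwards it equals $\gamma^2(1+\kappa U)/(4(\alpha U+\beta))$, whose derivative has the sign of $\kappa\beta-\alpha$. ■

### C. Variance Analysis

Define

$$M(j)=\sqrt{(1+\kappa/j)(\alpha+\beta j)},\qquad R(j)=\sqrt{\frac{j+\kappa}{j-1}},$$
$$F(j)=2M(j)+1+\kappa/j-(R(j)-Z)^2.$$

The first term of the value equals $2M(j)\sqrt p$.

*Lemma 3:* Suppose $Z^2\le1+\kappa$ and $\alpha+2\beta>8Z^2$.

(a) If $j\ge2$, some admissible $z$ has
$$I(z)\ge w-(R-Z)^2-2ZR(1-1/p). \tag{6}$$
The value is at least $F(j)+(\sqrt p-1)(2M-4ZR)$, and $2M-4ZR$ is bounded below by a positive constant.

(b) If $j<2$, the value is at least $\min\{2M(1),F(2)-\delta\}$, where
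$$\delta=\frac{2Z}{\sqrt{1+\kappa}+\sqrt{2+\kappa}}-\frac12.$$

*Proof:* (a) Take $z_r=D_r\sqrt{w/(p(1-\theta_r))}$, and note that $R^2=w/(1-t)$. Jensen's inequality and (3) give
$$\sum z_r\ge\sqrt{w/(p-t)}\ge R/p,$$
because $(p-t)/(1-t)\le2p-1\le p^2$. Also $\sum D_r^2\le t^2Q$, so $\sum z_r^2\le tR^2$. This proves (6). The rest follows from $1-1/p\le2(\sqrt p-1)$ and
$$(M/R)^2=(\alpha+\beta j)(1-1/j)\ge(\alpha+2\beta)/2>4Z^2.$$

(b) Say $\theta_1=t>1/2$. If $t=1$, take $z=Ze_1$. Otherwise write
$$\theta=(2t-1)e_1+(2-2t)\theta',\qquad D=\nu e_1+(1-\nu)D',\qquad \nu=(2t-1)D_1/t.$$
Then $(\theta',D')$ is a pair of probability vectors with $\max\theta'=\theta'_1=1/2$. Its parameter $Q'$ satisfies $(2-2t)\sqrt Q=(1-\nu)\sqrt{Q'}$, and also $(2t-1)\sqrt Q\ge\nu$. Since $\sqrt{(1+\kappa t)(\alpha t+\beta)}$ is concave in $t$,
$$M(j)\sqrt p\ge\nu M(1)+(1-\nu)M(2)\sqrt{p'}.$$

Let $z'$ be the vector from (a) for $(\theta',D')$, and let $\sigma^2=(1+\kappa)/(2+\kappa)$. The vector $z=\nu Ze_1+(1-\nu)\sigma z'$ is admissible. At $r=1$, this follows from $w/(1-t)\ge2+\kappa$. At $r\ne1$, use $w\ge(1+\kappa)t$ and $1-\theta_r\le2t(1-\theta'_r)$.

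By concavity, $I(z)\ge(1-\nu)I(\sigma z')$. The computation in (a), with $\sigma R(2)=\sqrt{1+\kappa}$ in place of $R(2)$, gives $2M(2)\sqrt{p'}+I(\sigma z')\ge F(2)-\delta$. ■

*Lemma 4:* Let $\kappa\ge2.8$ and let $k\ge\max\{4,\kappa\}$ be real. Then

$$\alpha=k^2-\kappa,\qquad\beta=\kappa+\kappa/k,\qquad\gamma=(k+\kappa)(2+1/k),\qquad Z=R(k)$$

form a certificate with $\Phi(1/k)=W_k$. A value close to $\gamma$ forces $(j,p)$ to be close to $(k,1)$, locally uniformly in $k$.

*Proof:* Put $K=k+\kappa$. Since $\alpha/k+\beta=K<\gamma/2$, we have $\Phi(1/k)=W_k$.

Next, $Z^2/(1+\kappa)=1/(1+\kappa)+1/(k-1)<0.6$, so $\delta<0.28$. The condition $\alpha+2\beta>8Z^2$ is affine in $\kappa$. It holds at $\kappa=0$, and at $\kappa=k$ it reads $k^3+k-2>16k$. Thus Lemma 3 applies.

Let $j\ge2$, $\Delta=\kappa/k-\kappa/j$ and $\xi=(j-k)^2/(jk)$. Expanding gives
$$M^2-(K+\Delta/2)^2=\kappa\xi\Big(k+1-\frac{\kappa}{4jk}\Big).$$
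Hence
$$F(j)-\gamma=2M-2K-\Delta-(R-Z)^2\ge\Gamma(j)-(R-Z)^2,\qquad\Gamma(j)=\frac{\kappa\xi(k+7/8)}{M}.$$
From $(R-Z)^2\le(R^2-Z^2)^2/(4RZ)$ we get
$$(R-Z)^2\le\Gamma(j)\cdot\frac{k(1+\kappa)^2}{4\kappa Z(k-1)^2(k+7/8)}\sqrt{\frac{j(\alpha+\beta j)}{(j-1)^3}}.$$

The factor multiplying $\Gamma(j)$ decreases in $j$. At $j=2$ it increases in $\kappa$, since $\alpha+2\beta$ increases and the logarithmic derivative of $(1+\kappa)^2/(\kappa Z)$ is at least $2/(1+\kappa)-5/(4\kappa)>0$. At $j=2$ and $\kappa=k$ it is at most
$$\frac{(k+1)^2(k+1/8)}{4(k-1)^2(k+7/8)}\le\frac14\cdot\frac53\cdot\frac{11}8\cdot\frac{40}{39}<\frac35.$$
Therefore $F(j)-\gamma\ge\frac25\Gamma(j)$.

It remains to treat $j<2$. At $j=2$ we have $\xi\ge1/2$ and $M^2\le(1+\kappa/2)(k+7/8)^2$. So $\Gamma(2)>0.9$ and $F(2)-\delta>\gamma$. The quantity $4M(1)^2-\gamma^2$ is concave in $\kappa$. At $\kappa=k$ it equals $4k(k^2-3k-3)>0$. At $\kappa=2.8$ it is positive because $\gamma\le3.825k<2\sqrt{3.8}\,k\le2M(1)$.

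The last assertion follows from these strict inequalities and Lemma 3(a). ■

As a function of $u=1/k$,
$$W_k=1/u+1+2\kappa+(2\kappa+\kappa^2)u+\kappa^2u^2 \tag{7}$$
is strictly convex. Its unique real minimizer $k^*$ satisfies $\kappa=k^{*2}/(k^*+2)$.

*Theorem 2:* $V_n\to(1+\kappa)^2$ if and only if $\kappa\le\kappa_c$. For $\kappa>\kappa_c$, we have $\limsup V_n\le W_4<(1+\kappa)^2$.

*Proof:* The inequality $W_4<(1+\kappa)^2$ is equivalent to $\kappa>\kappa_c$. The plane of order 3 and Theorem 1 give the second statement.

For fixed $A,D$, the ratio $T/(1+\kappa)^2$ is nonincreasing in $\kappa$, because $t,U\le1$. So it suffices to prove $T\ge(1+\kappa)^2-o(1)$ at $\kappa=\kappa_c=2.802983\ldots$. There $(1+\kappa)^2=W_4=14.4626\ldots$.

Keep $\gamma=15.3067\ldots$ and $Z=1.50587\ldots$ from Lemma 4 with $k=4$. Change $\alpha=13.197\ldots$ while keeping $\alpha/4+\beta=4+\kappa$, so that $F(4)=\gamma$ and $\Phi(1/4)=W_4$. We use two choices:

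- **(A)** $\alpha+\beta=4.05(1+\kappa)$, so $\alpha=11.4654\ldots$ and $\beta=3.9366\ldots$. Then $2M(1)=\gamma$ and $\Phi(1)=(1+\kappa)^2$.
- **(B)** $\alpha=14.5$, so $\beta=3.1779\ldots$.

Both satisfy the hypotheses of Lemma 3. For both, AM–GM gives $2M\ge2(\sqrt\alpha+\sqrt{\kappa\beta})>13.415$. We check that they are certificates.

*Rows covered by Lemma 4.* The change does not decrease $\alpha t+\beta$ when $j\ge4$ in (A), or when $j\le4$ in (B).

*(A), $j<2$.* Here $F(2)-\delta>15.33$, so Lemma 3(b) suffices.

*(A), $2\le j\le3$.* In this range $R$ is convex in $t$ and exceeds $Z$. Thus $13.415+w-(R-Z)^2$ is concave in $t$. It exceeds $15.34$ at $j=2$ and $15.31$ at $j=3$.

*(A), $3\le j\le4$, and (B), $4\le j\le5$.* The endpoints are at least $\gamma$: we have $F(3)>15.31$ in (A) and $F(5)>15.32$ in (B). Write $j=i+f$ with $i\in\{3,4\}$ and $0\le f\le1$. Since $\sum\theta_r^2\le t^2(i+f^2)$, (3) gives
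$$p-1\ge f(1-f)/5,\qquad\text{hence}\qquad\sqrt p-1\ge f(1-f)/11.$$
On both intervals, $2M-4ZR>3.15$ and
$$F''\le\frac{2\kappa(1+\alpha/M)}{j^3}+\frac{2(Z-R)_+(1+\kappa)}{(j-1)^3}<0.57.$$
By Lemma 3(a), the value is at least $\gamma+(3.15/11-0.285)f(1-f)\ge\gamma$.

*(B), $j\ge5$.* We have
$$j^2F'=\frac{\beta j^2-\kappa\alpha}{M}-\kappa-\frac{(Z-R)(1+\kappa)j^2}{R(j-1)^2}.$$
The first term increases in $j$ and exceeds $5.6$ at $j=5$. Since $R\ge j/(j-1)$, the last fraction is at most $1.25(Z-1)(1+\kappa)<2.41$. So $F$ increases, and $F(j)\ge F(5)>\gamma$.

Now we cover all values of $U$.

- For $U\ge1/4$, apply (A) and Lemma 2.
- For $U=1/4-x$ with $0\le x\le0.02$, (B) gives $\Phi(U)-W_4\ge x(0.82-40.7x)\ge0$.
- For $1/(3\kappa)\le U\le0.23$, apply Lemma 4 with $k=1/U$. As $k^*<4.2$, (7) gives $W_k\ge W_{1/0.23}>14.465$.
- For smaller $U$, (5) gives $16\kappa/3>14.9$.

Together with (4) and Theorem 1, this completes the proof. ■

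*Remark 1:* The plane of order 3 overtakes RR before the Fano plane does. The latter beats RR only for $\kappa>3$.

*Theorem 3:* For every $\kappa>0$, $\liminf V_n\ge W-1/10$. Moreover, $\liminf V_n\ge W$ in each of these cases:

(i) $\kappa=k^2/(k+2)$ for an integer $k\ge5$, where $W=W_k=4(k+1)^3/(k+2)^2$;

(ii) $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant.

*Proof:* Let $\kappa\ge3.2$ and $k_1=\max\{4,\kappa\}$. The certificate for $k_1$ has $\kappa\beta\ge\alpha$. By (5) and Lemmas 2 and 4,

$$T+o(1)\ge\begin{cases}16\kappa/3,&U\le1/(3\kappa),\\ W_{1/U},&1/(3\kappa)\le U\le1/k_1,\\ W_{k_1},&U\ge1/k_1.\end{cases}\tag{8}$$

Since $16\kappa/3>4\kappa+4=W_\kappa$, we get $T\ge W_{k^*}-o(1)$. This proves (i).

For real $k\ge4$, put $u=1/k$, $i=\lfloor k\rfloor$, $\mu=i(i+1)$, and
$$h(a)=(1-ia)(1-(i+1)a)/a.$$
Then $-1/(4i)\le h(u)\le0$. By (7), the chord joining $W_i$ and $W_{i+1}$, taken in the variable $u$, has height
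$$W_k+|h(u)|(1+\kappa^2u/\mu). \tag{9}$$
This height is at least $W$. At $k=k^*$ we have $\kappa<i$, so $W\le W_{k^*}+5/64$. This gives the first claim for $\kappa\ge3.2$.

At $\kappa=3.2$ we have $W_{k^*}>16.1$ and $W_4=16.2$. For fixed $A,D$, the function $\sqrt T$ is concave in $\kappa$, while $\sqrt{W_4}$ is affine. Interpolating with the bound at $\kappa_c$ gives $T\ge(16.1/16.2)W_4-o(1)$ on $[\kappa_c,3.2]$. Theorem 2 covers smaller $\kappa$.

*Proof of (ii).* For large $\kappa$ we have $k^*>\kappa+1$, so $W_\kappa>W$. By (8), we may assume $1/(3\kappa)\le U\le1/\kappa$. Take $k=1/U$ and the parameters of Lemma 4. We use the fact that a column has an integer number of entries.

Let $\widetilde G(a)=ah(a)$ on $[1/(i+1),1/i]$, and let it be the distance to this interval elsewhere. It is convex and 1-Lipschitz, with $\widetilde G(a)\le ah(a)$. Put $G(a)=\min\{a,\widetilde G(a)\}$. We claim that every column satisfies
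$$\sum_qG(A_{qr})\ge0. \tag{10}$$
Let the entries with $G(a)=a$ have total mass $\rho$, and let there be $\nu$ other entries. If $\nu\ge1$, they contribute at least
$$\nu\widetilde G((1-\rho)/\nu)\ge\nu\widetilde G(1/\nu)-\rho\ge-\rho.$$
This proves (10).

In each row, put $x=km$, $\eta=\mu/k-k\in[-1,1]$ and $g(x)=(x-1)^2/x$. Define
$$\Xi=\sum_rG(A_{qr})-h(U)l-\eta(x-1),\qquad\Psi=wQ/l+\alpha m+\beta l+I(z)-\gamma,$$
omitting $wQ/l$ in heavy rows. By (10) and Lemma 2,
$$\operatorname{avg}\Xi\ge|h(U)|,\qquad T\ge W_k+(1+\kappa U)\operatorname{avg}\Psi. \tag{11}$$

In a nonheavy row, let $J=g(x)+g(l)+(p-1)/l$. Expanding gives
$$\Psi=kg(x)+\kappa g(l)+(p-1)(k/x+\kappa/l)+B,\qquad B=I(z)-1-\tfrac\kappa k(1+x-l).$$
We choose $z$ so that, with absolute implied constants,
$$B\ge-O(J),\qquad\Xi\le1.1\,kg(x)+O(J). \tag{12}$$

If one of $|x-1|$, $|l-1|$, $p-1$ exceeds $0.1$, then $1+x+l=O(J)$. Take $z=0$. Now (12) follows from $Z^2\le3$ and $\Xi\le2l+|x-1|$.

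Otherwise $j\ge2$, and (6) gives
$$B\ge\tfrac\kappa k(x-l)(1-l)/l-(R-Z)^2-2ZR(p-1)\ge-O(J),$$
since $R=O(1)$ and $R-Z=O(|x-l|)$. As $G$ is 1-Lipschitz with $G(0)=0$, we have $G(cm)\le cG(m)+2mc(1-c)$ for $0\le c\le1$. Summing over the row and using (3),
$$\sum_rG(A_{qr})\le lh(m)+2l(1-1/p).$$
Also $h(m)=h(U)+kg(x)+\eta(x-1)$. Hence
$$\Xi\le lkg(x)+\eta(l-1)(x-1)+2l(p-1),$$
which proves (12).

For large $\kappa$, (12) gives $\Psi-\frac45\Xi\ge0.12\kappa J-O(J)\ge J$. In heavy rows, $\Psi-\frac45\Xi\ge-O(\kappa)$, because $\alpha m+\beta l\ge x+2l$. Put $J=0$ there.

Finally, $\frac45(1+\kappa U)\ge\frac{16}{15}$, and $\kappa^2U/\mu\le\frac1{30}$ for large $\kappa$. Thus (9) and (11) give
$$T\ge W+|h(U)|/30+\operatorname{avg}J-o(1). \tag{13}$$
This proves (ii). ■

*Remark 2:* As $\kappa\to\infty$, $W=4\kappa+4+O(1/\kappa)$, while (1) equals $4\kappa+O(1/\kappa)$. Squareness therefore costs at least $4-O(1/\kappa)$ in variance per patient.

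*Theorem 4:* In cases (i) and (ii) of Theorem 3, $V_n\to W$ if some integer $k$ with $W_k=W$ admits a projective plane of order $k-1$. Otherwise $\liminf V_n>W$.

*Proof:* Theorems 1 and 3 give the first statement. Conversely, suppose $V(P)\to W$ along a sequence.

*Most rows are lines.* Along a subsequence, $U\to1/k$ for a minimizing integer $k$, and all but $o(n)$ rows have $(j,l,p)=(k,1,1)+o(1)$. In case (ii), this follows from (8) and (13).

In case (i), (8) gives $U\to1/k$. Use the certificate for $1/U$, with the best $z$ in each row. Then $\Psi\ge0$ in nonheavy rows, and its average is $o(1)$ by the second inequality in (11). Lemma 4 controls $j$ and $p$. The gap in AM–GM between $wQ/l$ and $l(\alpha t+\beta)$ then controls $l$.

In such a row, (3) gives $\sum_r\theta_r(t-\theta_r)=o(1)$. So $A_q$ is within $o(1)$ in $\ell_1$ of the uniform distribution on a $k$-set, which we call a *line*. Since $Q\to k$, the same holds for $D$. Hence $y_q\ge1-o(1)$ on its own line. We count only nonheavy rows as lines.

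A point lies on at most $k$ lines, because its column sums to 1. Counting incidences, all but $o(n)$ lines $q$ have each of their points on exactly $k$ lines.

*Most lines lie in planes.* Consider such a line $q$ with $\|y_q\|$ bounded. We may pass to a limit on its neighborhood, which has finitely many possible incidence patterns. In the limit, $y_q\ge1$ on $q$, and $y_q$ sums to zero on every other line meeting $q$.

If such a line meets $q$ in $c$ points, then $c<k$. Its remaining points carry squared norm at least
$$c^2/(k-c)\ge c/(k-1).$$
The numbers $c$ sum to $k(k-1)$, and each point off $q$ is counted at most $k$ times. Therefore $\|y_q\|^2\ge k+1$.

Equality requires $c=1$ throughout. It also requires every point off $q$ on these lines to lie on $k$ lines meeting $q$. In that case the connected component of $q$ has $k^2-k+1$ lines and $k$ lines through each point, and all its other lines meet $q$ exactly once. Call such a line $q$ *perfect*. By compactness, a line of the kind considered that is not perfect has $\|y_q\|^2\ge k+1+c_k-o(1)$, for some $c_k>0$.

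Lemma 1 gives $\operatorname{avg}(d_q\|y_q\|^2)\le(1+\kappa/k)(k+1)+o(1)$, and lines have $d_q=1+\kappa/k+o(1)$. So all but $o(n)$ lines are perfect. Their components have bounded size, so some component consists entirely of perfect lines. It is a projective plane of order $k-1$. ■

## V. Numerical Illustration

Table I evaluates the limits of $V$ proved above. No simulation is involved. The row $\kappa=49/9$ uses the nonexistence of a plane of order 6 [15], and its upper bound uses the plane of order 7.

**TABLE I**

| $\kappa$ | RR | Best square matrix | Attained by | Unrestricted, (1) |
|---|---|---|---|---|
| $2$ | 9 | 9 | RR | 8 |
| $\kappa_c$ | 14.46 | 14.46 | RR, plane of order 3 | 11.22 |
| $25/7$ | 20.90 | 17.63 | plane of order 4 | 14.33 |
| $9/2$ | 30.25 | 21.44 | plane of order 5 | 18.05 |
| $49/9$ | 41.53 | between 25.28 and 25.42 | unknown | 21.82 |
| $32/5$ | 54.76 | 29.16 | plane of order 7 | 25.63 |

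## VI. Discussion

The results are asymptotic, with $e^\varepsilon$ proportional to $n$. They do not address fixed $\varepsilon$, or the reconstruction criterion and regret bound of [1].

We have not computed $\kappa_0$. For $\kappa_c<\kappa<\kappa_0$ outside case (i), our bound falls short of $W$ by at most $1/10$. We conjecture that $\liminf V_n\ge W$ for every $\kappa$.

A formula for the optimum at every $\kappa$ would decide the existence of projective planes. For example, at $\kappa=169/15$ the optimum tends to $10976/225$ if and only if a plane of order 12 exists.

## VII. Conclusion

For fixed $\kappa=n/(e^\varepsilon-1)$ and large $n$, no square design matrix improves on the limiting variance of RR when $\kappa\le(12\sqrt5+4)/11$. Beyond that threshold, projective planes improve on it. At $\kappa=k^2/(k+2)$ with an integer $k\ge5$, and at all sufficiently large $\kappa$, they are asymptotically optimal whenever a plane of the minimizing order exists.
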